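# A Memory–Sample Tradeoff for Emerging Variables and the Limit of Correlation-Ratio Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a new covariate appears in a data stream, the old records have often been discarded and only a summary of the permanent variables remains. Correlation-ratio transfer learning summarizes the target's past by one number per covariate. This paper determines how large such a summary has to be. Consider a Gaussian linear target model with $d$ permanent covariates whose covariance has condition number at most $\kappa$, a summary of $M$ bits, and $n\le d/2$ complete records. The minimax mean square error for the coefficient of the emerging variable is of order
$$\min\Big\{1,\ \frac d{n^2}+\frac{d^3\log\kappa}{n^2M}\Big\},$$
provided that $\kappa$ exceeds an absolute constant and $M\ge d^2/\sqrt\kappa$. The lower bound holds for every encoding of the history, even when the exact correlation-ratio matrix and unlimited source data are supplied free of charge. It is attained by storing rounded random whitening directions, which do not involve the response. All larger sample sizes are also treated, up to a factor $\log\kappa$ in memory. The tradeoff between $n^2M$ and $d^3$ persists for bounded $\kappa$ when $n=O(d^{2/3})$.

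## 1 Introduction

### 1.1 Problem setup and article frame

Lin and Li (2022) study transfer learning with two kinds of variables. The *permanent* variables $(X^Q,Y^Q)$ of a target model $Q$ have been recorded for a long time, whereas the *emerging* variable $Z^Q$ is seen only in a small current sample. The target is linked to a possibly dissimilar source model $P$ by the correlation-ratio matrix
$$\Lambda=\operatorname{diag}\big(E[Y^PX^{jP}]/E[Y^QX^{jQ}]\big)_{j=1}^{d}.$$
Their first motivation is storage: a stream is too large to keep, but the averages that determine $\Lambda$ are not.

A summary of this kind must be chosen before $Z^Q$ has ever been measured. This raises the following issue:

* *How much of the history must be kept, and which part of it, in order to estimate the coefficient of a variable that has not yet emerged?*

If the dimension is fixed, all second moments can be stored cheaply. The issue becomes substantial when the permanent covariates outnumber the complete records, so that least squares on the current sample is unavailable.

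* *It is shown below that memory and new records are exchanged according to $n^2M\asymp d^3\log\kappa$. An optimal summary describes the dependence among the permanent covariates. Exact knowledge of $\Lambda$ does not change the order of the risk.*

The rest of this section reviews earlier work and lists the contributions. Section 2 constructs the summary and the estimator. Section 3 gives the minimax rates, Section 4 treats well-conditioned designs, and Section 5 concludes. All proofs are in the Appendix.

### 1.2 Storage conditions and related issues

Online updating with new variables (Wang et al., 2018) carries $d\times d$ matrices forward, and Lin and Li (2022) carry $\Lambda$. Both works take the dimension as fixed.

The closest statistical results concern the explained variance of a regression. When the design covariance is known, it can be estimated with mean square error of order $d/n^2+1/n$ (Dicker, 2014), and this is optimal (Verzelen and Gassiat, 2018). When the covariance is unknown and unrestricted, order $d$ records are necessary (Kong and Valiant, 2018). The last two papers also give lower bounds for well-conditioned unknown covariances, and they study whitening by an estimated covariance matrix. These results correspond to the two extremes of storing everything and storing nothing. Our estimator applies their quadratic statistic to a compressed precision matrix.

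The closest result on compression is that of Andoni et al. (2016). Evaluating a positive semidefinite quadratic form at one query vector, with relative error $\epsilon$, takes $d/\epsilon^2$ bits up to a logarithmic factor. Our summary is a Johnson–Lindenstrauss sketch of that type, combined with unbiased rounding (see, e.g., Alistarh et al., 2017). Their lower bound does not apply here, because our analyst faces no worst-case query and holds a sample that is itself informative about the matrix.

Other communication bounds treat parties holding different coordinates of the same records (Hadar et al., 2019; Sahasranand and Tyagi, 2021), or samples from two discrete distributions (Andoni et al., 2019, where communication also decreases quadratically with sample size). Memory bounds for streams concern a learner who sees all the variables (Dagan and Shamir, 2018; Sharan et al., 2019). In the present problem, the law of the compressed data is the same under the competing hypotheses. To the best of our knowledge, its storage cost has not been determined before.

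### 1.3 The model under study and main contributions

We consider the Gaussian linear target model with one emerging variable and unknown error variance. The contributions are as follows.

1. For $n\le d/2$, the minimax risk is found up to absolute constants, including the logarithm of the condition number (Theorem 3.1).
2. For every $n$, the risk is governed by a number $k$ of effective degrees of freedom, which solves $k(k+d-n)=\min(M,d^2)$ up to a factor $\log\kappa$ in $M$.
3. For ill-conditioned designs, the exact $\Lambda$ and an unlimited source give the same order of risk as the current sample alone (Corollary 3.2).
4. For bounded condition number and $n=O(d^{2/3})$, consistency is possible exactly when $n^2\min(M,d^2)/d^3\to\infty$ (Corollary 4.2).

## 2 Whitening archives for linear models

### 2.1 Model and data conditions

We drop the superscript $Q$. The target model is
$$Y=\gamma^TX+\theta Z+\varepsilon,\qquad X\in\mathbb R^d,\quad Z\in\mathbb R,$$
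where $(X,Z,Y)$ is centered and jointly normal and $\varepsilon$ is independent of $(X,Z)$. Write $\Sigma=E[XX^T]$. For $\kappa\ge16$, let $\mathcal Q(\kappa)$ be the class of such laws with
$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \operatorname{Var}Y\le1,\qquad \operatorname{Var}Z\le1,\qquad \operatorname{Var}(Z\mid X)\ge\tfrac14 .$$
On this class, $\theta=\operatorname{Cov}(Z,Y\mid X)/\operatorname{Var}(Z\mid X)$ lies in $[-2,2]$. The data satisfy the following condition.

* **C0.** *There are $\tilde n\ge2d$ independent historical records of $(X,Y)$. Only an archive $J$ survives, which is a possibly randomized function of these records taking at most $2^M$ values. Afterwards, $n\ge2$ independent records of $(X,Z,Y)$ are observed.*

We allow $\tilde n=\infty$, meaning that $J$ may depend on the exact law of $(X,Y)$. Besides $J$ and the current sample, the analyst is given the exact vector $E[YX]$ and the law of an arbitrary fixed source model $P$. These determine $\Lambda$ and allow any amount of source data to be simulated. The minimax risk is
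$$R(M)=\inf_{J,\hat\theta}\ \sup_{\mathcal Q(\kappa)}E(\hat\theta-\theta)^2 .$$

Throughout, $d$ exceeds an absolute constant, and the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.2 Construction of the archive

Fix integers $1\le L\le t\le d$ with $n_t:=n-d+t\ge2$. In both samples, regress out the first $d-t$ covariates. That is, express every other column of the data matrix in an orthonormal basis of the orthogonal complement of those $d-t$ columns.

The current sample then gives $n_t$ independent centered normal rows $(x_i,z_i,y_i)$ with $x_i\in\mathbb R^t$. Their covariance is the conditional covariance given the removed covariates. Similarly, $2d$ historical records give $d+t$ rows $\tilde x_i$. Put
$$\hat\Omega=(d-1)\Big(\sum_{i=1}^{d+t}\tilde x_i\tilde x_i^T\Big)^{-1},\qquad r_l=\hat\Omega^{1/2}\xi_l\quad(l=1,\dots,L),$$
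where the $\xi_l$ are independent and uniform on the sphere of radius $\sqrt t$.

Round each coordinate of $r_l$ to an adjacent integer, independently and without bias. Doing this twice, independently, gives $r_l',r_l''\in\mathbb Z^t$. The *whitening archive* consists of these $2L$ vectors. If $\|\hat\Omega\|>25\kappa$, zero vectors are stored instead.

### 2.3 The estimator

Let $\tilde\Omega=L^{-1}\sum_l r_l'(r_l'')^T$ and
$$\hat C_{zy}=\frac1{n_t}\sum_iz_iy_i-\frac1{n_t(n_t-1)}\sum_{i\ne j}z_iy_j\,x_i^T\tilde\Omega x_j . \tag{2.1}$$
Define $\hat C_{zz}$ by putting $z$ in place of $y$. The estimator $\hat\theta$ is $\hat C_{zy}/\max(\hat C_{zz},1/4)$, truncated to $[-2,2]$.

**Theorem 2.1.** *Under C0, the whitening archive takes at most $\kappa^{4Lt}$ values, and*
$$\sup_{\mathcal Q(\kappa)}E(\hat\theta-\theta)^2\lesssim\frac1L\Big(1+\frac t{n_t}\Big)^2 .$$

**Remark 2.1.** The procedure uses neither the historical responses, nor $E[YX]$, nor the source. One archive therefore serves any later choice of response and emerging variable. The choice $t=d$ is rate-optimal for $n\le d/2$, while a smaller $t$ saves memory when $n$ is close to $d$.

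## 3 Minimax properties and key conditions

For $\mu\ge0$, let $k(\mu)$ be the larger root of
$$k\,(k+d-n)=\min(\mu,d^2),$$
and put
$$\Phi(\mu)=\min\Big\{1,\ \frac{(1+d/n)^2}{k(\mu)}\Big\}.$$
Note that $k(0)=(n-d)_+$, the number of degrees of freedom left in the current sample after regression on $X$.

**Theorem 3.1.** *Suppose that C0 holds.*

*(1) For every $M\ge0$, $R(M)\lesssim\Phi(M/\log_2\kappa)$.*

*(2) Suppose further that*

* **C1.** *$\kappa\ge2^{16}$ and $M\ge d^2/\sqrt\kappa$.*

*Then $R(M)\gtrsim\Phi(M)$. In particular, $R(M)\asymp1/n$ for $n\ge2d$.*

*(3) If C1 holds and $n\le d/2$, then the bound in (1) is sharp:*
$$R(M)\asymp\min\Big\{1,\ \frac d{n^2}+\frac{d^3\log\kappa}{n^2M}\Big\}. \tag{3.1}$$

**Corollary 3.2.** *Suppose that C0 holds.*

*(1) Let $d\to\infty$ with $\kappa\ge d^2$ and $n\le d/2$. Then $R(M)\to0$ if and only if*
$$n^2/d\to\infty\quad\text{and}\quad n^2M/(d^3\log\kappa)\to\infty .$$

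*(2) If $\kappa\ge d^4$, then $R(0)\asymp1/\{1+(n-d)_+\}$ for every $n$.*

**Remark 3.1.** (i) For example, when $n=d^{3/4}$ and $\kappa=d^2$, consistency needs slightly more than $d^{3/2}\log d$ bits. This is far more than a correlation vector and far less than a covariance matrix.

(ii) The case $M=0$ covers every method based on $\Lambda$, source data and the current sample, including the correlation-ratio likelihood. By Corollary 3.2(2), none of them improves on the order attained by least squares, or by a constant estimator when $n\le d+2$. This statement concerns growing dimension, whereas Lin and Li (2022) keep $d$ fixed.

(iii) Raw records make a poor archive. A stored record is no more informative than a complete one. Hence, for $\kappa\ge d^2$, keeping $d/2-n$ records at infinite precision still leaves a risk of order one.

(iv) The permanent coefficients are affected too. The proofs show that every lower bound in this paper also holds for the contrast $d^{-1/2}\sum_j\gamma_j$.

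## 4 Extension to well-conditioned designs

For small $M$, condition C1 calls for a large condition number. The next result shows that the tradeoff also occurs without strong collinearity.

**Theorem 4.1.** *Under C0, for every $\kappa\ge16$, $n\le d/2$ and $M\ge0$,*
$$R(M)\gtrsim\min\Big\{1,\ \frac d{n^2}+\frac{d^3}{n^2(M+nd)}\Big\}.$$

**Corollary 4.2.** *Under C0, fix $\kappa\ge16$. Then (3.1) holds whenever $n\le d/2$ and $M\ge nd$, with constants depending on $\kappa$. If $d\to\infty$ and $n=O(d^{2/3})$, then, with no restriction on $M$,*
$$R(M)\to0\iff n^2\min(M,d^2)/d^3\to\infty .$$

**Remark 4.1.** The two lower bounds use different mechanisms. In Theorem 3.1, $Z$ is correlated with low-variance combinations of $X$, which the analyst cannot locate without the archive. In Theorem 4.1 there are no such combinations. Instead, $X$ is the sum of two latent components, and $Z$ is correlated with one or the other. The leading effects of these two possibilities on the data coincide, although the values of $\theta$ differ.

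## 5 Conclusions and future works

When complete records are scarce, the value of a history for an emerging variable is measured by the number of whitening directions that can be stored. Each direction costs order $d\log\kappa$ bits, and order $(d/n)^2$ directions are needed. Under C1, no other encoding does better.

Three points remain unsettled. For $d/2<n<2d$, our bounds differ by a factor $\log\kappa$ in memory. For bounded $\kappa$ and $n\gg d^{2/3}$, Theorem 4.1 does not locate the consistency threshold. Finally, the lower bounds use the fact that the error variance is unknown, so they do not cover models with known dispersion, such as Poisson regression.

## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D. P. and Zhang, Q. (2016). On sketching quadratic forms. *ITCS*. arXiv:1511.06099.

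Andoni, A., Malkin, T. and Nosatzki, N. S. (2019). Two party distribution testing: Communication and security. *ICALP*.

Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*. arXiv:1803.01420.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, **101**, 269–284.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*. arXiv:1901.09100.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, **28**, 1302–1338.

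Lin, L. and Li, W. (2022). A correlation-ratio transfer learning and variational Stein's paradox. arXiv:2206.06086.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, **1**, 457–483.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, **4**, 69–72.

Sahasranand, K. R. and Tyagi, H. (2021). Communication complexity of distributed high dimensional correlation testing. *IEEE Transactions on Information Theory*, **67**. arXiv:2005.10571.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, **2**, 101–112.

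Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, **24**. arXiv:1602.08006.

Wang, C., Chen, M. H., Wu, J., Yan, J., Zhang, Y. and Schifano, E. (2018). Online updating method with new variables for big data streams. *Canadian Journal of Statistics*, **46**, 123–146.

## Appendix

### A.1 Standard facts and two information lemmas

* **(F1)** For a $\nu\times m$ standard normal matrix with $\nu\ge m$, each of the events $s_{\max}>\sqrt\nu+\sqrt m+x$ and $s_{\min}<\sqrt\nu-\sqrt m-x$ for its singular values has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
* **(F2)** If $U$ is Wishart $W_t(\nu,I)$ and $|e|=1$, then $1/(e^TU^{-1}e)\sim\chi^2_{\nu-t+1}$. Hence $EU^{-1}=I/(\nu-t-1)$ for $\nu>t+1$ (Muirhead, 1982). Also, $\Pr(\chi^2_\nu\le2\nu/3)\le e^{-\nu/36}$ (Laurent and Massart, 2000).
* **(F3)** Let $\psi$ be a smooth function of a normal vector, with bounded derivatives. The derivative of $E\psi$ with respect to the covariance of two distinct coordinates $i,j$ is $E\,\partial_i\partial_j\psi$ (Price, 1958).
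* **(F4)** If $\zeta$ has finite variance and $N$ is an independent standard normal vector, the differential entropy of $\zeta+\sigma N$ has derivative $\sigma^{-1}E|E[N\mid\zeta+\sigma N]|^2$ in $\sigma>0$ (de Bruijn's identity; Stam, 1959).
* **(F5)** If $G$ is an $m\times m$ standard normal matrix, then $m^{-1}\operatorname{tr}(I+G^TG/m)^{-1}\to(\sqrt5-1)/2$ in probability (Marchenko and Pastur, 1967).

Mutual information, in natural units, is denoted by $\mathcal I$.

**Lemma A.1.** *If $\xi$ is conditionally normal given $T$, with covariance at most $I$, then*
$$E\big|E[\xi\mid T,J]-E[\xi\mid T]\big|^2\le2\,\mathcal I(J;\xi\mid T).$$

*Proof.* Fix the values of $T$ and $J$, and let $v$ be the difference of the two means. Apply the variational formula for relative entropy to the function $v^T(\xi-E[\xi\mid T])$. It shows that the relative entropy between the two conditional laws of $\xi$ is at least $|v|^2-|v|^2/2$. Now take expectations. $\square$

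**Lemma A.2.** *Let $G$ be a $p\times m$ standard normal matrix, and let $J$ take at most $2^M$ values. Let $\mathcal E\subset\mathbb R^p$ be a random subspace of dimension $n<p$ with orthogonal projection $\Pi$. Let $u$ be uniform on the unit sphere of $\mathcal E^\perp$. If $(\mathcal E,u)$ is independent of $(G,J)$, then*
$$\mathcal I(J;G^Tu\mid\mathcal E,u,\Pi G)\le M/(p-n).$$

*Proof.* Take a uniformly random orthonormal basis $u_1,\dots,u_{p-n}$ of $\mathcal E^\perp$. Given this basis and $\Pi G$, the vectors $G^Tu_j$ are independent. Their conditional mutual informations with $J$ therefore sum to at most the entropy of $J$, which is at most $M$. Each summand equals the quantity in the lemma. $\square$

### A.2 Proofs of the upper bounds

*Proof of Theorem 2.1.* Every stored vector is an integer point of norm at most $6\sqrt{\kappa t}$. The number of such points is at most the volume of the ball of radius $7\sqrt{\kappa t}$, which is at most $(29\sqrt\kappa)^t\le\kappa^{2t}$. This proves the first claim.

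Let $\Sigma_t$ be the covariance of $x_i$. Its inverse is a principal submatrix of $\Sigma^{-1}$, so $\kappa^{-1}I\preceq\Sigma_t\preceq I$. Define
$$A=\Sigma_t^{1/2}\hat\Omega\Sigma_t^{1/2},\quad B=\Sigma_t^{1/2}\tilde\Omega\Sigma_t^{1/2},\quad u_i=z_i\Sigma_t^{-1/2}x_i,\quad v_i=y_i\Sigma_t^{-1/2}x_i .$$
The means $u=Eu_i$ and $v=Ev_i$ have norm at most one, and
$$\operatorname{Cov}(Z,Y\mid X)=E[z_iy_i]-u^Tv .$$
Moreover, $\operatorname{Cov}(u_i)=\operatorname{Var}(z_i)I+uu^T\preceq2I$, and likewise $\operatorname{Cov}(v_i)\preceq 2I$.

By (F2), $e^TAe\sim(d-1)/\chi^2_{d+1}$ for a unit vector $e$. This variable has mean one and variance $2/(d-3)$. Polarization gives $E\{u^T(A-I)v\}^2\lesssim1/d$.

By (F1), $\|A\|\le25$ outside an event of probability $e^{-d/50}$. Since $|\hat\theta-\theta|\le4$, that event contributes $O(1/d)$ to the risk. Now condition on a history with $\|A\|\le25$. Then $\|\hat\Omega\|\le25\kappa$, so the rounded vectors are indeed stored.

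The vectors $\Sigma_t^{1/2}r_l'$ and $\Sigma_t^{1/2}r_l''$ have norm at most $6\sqrt t$. Their projections on a fixed unit vector have bounded fourth moments, because this is true both of $\xi_l$ and of the independent, centered, bounded rounding errors. The matrix $B$ is an average of $L$ independent outer products of such vectors, each with mean $A$. Since $L\le t$,
$$E\{u^T(B-A)v\}^2\lesssim\frac1L,\qquad E|Bv|^2+E|B^Tu|^2\lesssim\frac tL,\qquad E\|B\|_F^2\lesssim\frac{t^2}L .$$

The second term of (2.1) is the average of $u_i^TBv_j$ over $i\ne j$, and
$$u_i^TBv_j-u^TBv=(u_i-u)^TBv+u^TB(v_j-v)+(u_i-u)^TB(v_j-v).$$
Given $B$, the averages of these three terms have second moments at most
$$\frac{2|Bv|^2}{n_t},\qquad\frac{2|B^Tu|^2}{n_t},\qquad\frac{8\|B\|_F^2}{n_t(n_t-1)} .$$
The first term of (2.1) has variance at most $2/n_t$. Hence, on the event $\|A\|\le25$, the mean square error of $\hat C_{zy}$ is at most a constant times
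$$\frac1d+\frac1L+\frac t{Ln_t}+\frac{t^2}{Ln_t^2}\lesssim\frac1L\Big(1+\frac t{n_t}\Big)^2 .$$
The same argument applies to $\hat C_{zz}$. The theorem follows from
$$|\hat\theta-\theta|\le4|\hat C_{zy}-\operatorname{Cov}(Z,Y\mid X)|+8|\hat C_{zz}-\operatorname{Var}(Z\mid X)|. \qquad\square$$

*Proof of Theorem 3.1(1).* Put $\mu=M/\log_2\kappa$, $k=k(\mu)$ and $h=k+d-n$. If $k<24$, use $\hat\theta=0$. If $24\le k\le2(n-d)$, use least squares, whose risk is at most $4/(n-d-2)\lesssim1/k$.

Otherwise $h>k/2\ge12$, and $kh\le d^2$ gives $k\le2d$. Take
$$t=\min(d,\lceil2h\rceil),\qquad L=\lfloor k/12\rfloor .$$
Then $L\le t\le3h$, so $4Lt\le kh\le\mu$ and the archive fits in $M$ bits. If $t=d$, then $n_t=n$. If $t=\lceil2h\rceil$, then $n_t\ge t/2$, because $h\ge d-n$. In both cases Theorem 2.1 bounds the risk by a constant times $(1+d/n)^2/k$. The risk is also at most 16. $\square$

### A.3 The least favorable models

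Let $G$ be a $p\times m$ standard normal matrix with $m\le p$. It is drawn once and is common to all records.

Each record is built from latent variables independent of $G$. The variables $X_0,Y_0\in\mathbb R$, $F\in\mathbb R^p$ and $W\in\mathbb R^m$ are independent and standard normal. The variable $Z_0$ is standard normal and jointly normal with them, with
$$E[Z_0X_0]=0,\quad E[Z_0Y_0]=\tfrac12,\quad E[Z_0W]=a,\quad E[Z_0F]=b,\quad |a|^2+|b|^2\le\tfrac19 .$$
Put $Y=(X_0+Y_0)/\sqrt2$ and $Z=(X_0+Z_0)/\sqrt2$. Fix an orthogonal matrix $O$ with first column $d^{-1/2}(1,\dots,1)^T$. We use two designs.

* **Design I.** Here $d=1+p+m$, $b=0$, $\delta=16/\sqrt\kappa\le1$, and $X=\frac14O\,(X_0,\ F,\ G^TF/\sqrt p+\delta W)$.
* **Design II.** Here $p=m=d-1$ and $X=\frac14O\,(X_0,\ G^TF/\sqrt p+W)$.

Let $q\le1/9$ be the variance of $E[Z_0\mid X]$ for fixed $(G,a,b)$. In Design I, $q=|a|^2$. Since $Y_0$ is independent of $X$,
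$$\operatorname{Var}(Z\mid X)=\frac{1-q}2,\qquad\theta=\frac1{2(1-q)} . \tag{A.1}$$
The coefficient of $X_0$ in $\gamma^TX$ is $(1-\theta)/\sqrt2$. Hence $d^{-1/2}\sum_j\gamma_j=2\sqrt2(1-\theta)$, which justifies Remark 3.1(iv).

By (F1), $\|G\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$. On this event the spectrum of $\Sigma$ lies in $[\delta^2/256,1]$ for Design I and in $[1/16,1]$ for Design II. The model then belongs to $\mathcal Q(\kappa)$.

Every coordinate of $E[YX]$ equals $1/(4\sqrt{2d})$. Thus $\Lambda$ is well defined and constant over the family. The law of $(X,Y)$ depends on $G$ alone. Consequently the law of $(G,J)$ does not depend on $(a,b)$, and $(G,J)$ is independent of the latent variables of the current sample.

**Reduction to testing.** A *test* is a smooth, compactly supported function $\psi$ of $J$ and the current sample, with $|\psi|\le1$. Write $\varphi(a,b)=E\psi$, with $G$ integrated out. Suppose that two priors on $(a,b)$ have the following properties.

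* For every test, the prior means of $\varphi$ differ by at most $1/2$.
* With probability at least $7/8$, the model is in $\mathcal Q(\kappa)$ and satisfies $\theta\le\theta_0$ under the first prior, and likewise with $\theta\ge\theta_0+\Delta$ under the second.

The total variation distance is then at most $1/4$. Comparing $\hat\theta$ with $\theta_0+\Delta/2$ gives two error probabilities whose sum, restricted to the stated events, is at least $1/2$. Therefore
$$\sup_{\mathcal Q(\kappa)}E(\hat\theta-\theta)^2\ge\Delta^2/16 . \tag{A.2}$$

**Splitting off noise.** Bold letters denote current-sample arrays with $n$ rows. Since $\frac12-2|a|^2-|b|^2-\frac14>0$, the latent covariance matrix stays positive definite when the variances of $W$ and $Z_0$ are halved. We may therefore write
$$\mathbf W=\mathbf W^\circ+\tfrac12(N_1+N_2),\qquad\mathbf Z_0=\mathbf Z^\circ+\tfrac12(\eta_1+\eta_2). \tag{A.3}$$
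Here $N_1,N_2\in\mathbb R^{n\times m}$ and $\eta_1,\eta_2\in\mathbb R^n$ are standard normal. They are independent of each other and of $(G,J,\mathbf X_0,\mathbf Y_0,\mathbf F,\mathbf W^\circ,\mathbf Z^\circ)$.

### A.4 Proofs of the lower bounds in Section 3

We use Design I. Put $H=\mathbf FG/(\delta\sqrt p)$ and $\mathbf V=H+\mathbf W$. The current sample is equivalent to $(\mathbf X_0,\mathbf F,\mathbf V,\mathbf Z_0,\mathbf Y_0)$. Define
$$\hat N=E[N_1\mid H+\tfrac12N_1,\ \mathbf F,\ J],\qquad K=E\|\hat N\|_F^2\le nm .$$
The number $K$ measures how much of the noise the archive allows the analyst to recover. It does not depend on $a$.

**Lemma A.3.** *Every estimator based on $J$ has maximal risk at least a constant times*
$$\min\Big\{1,\ \max\Big(\frac mK,\ \frac{m^2}{nK}\Big)\Big\}.$$

*Proof.* By (F3), differentiating $\varphi$ in $a_l$ amounts to applying $\sum_i\partial_{V_{il}}\partial_{Z_{0i}}$ to $\psi$. Integrate each derivative by parts against a different noise in (A.3). This gives
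$$\partial_{a_l}\varphi=4E[\psi\,\eta_1^TN_1e_l],\qquad\Delta_a\varphi=16E[\psi\,\eta_1^TN_1N_2^T\eta_2],$$
where $e_l$ is a coordinate vector and $\Delta_a$ is the Laplacian in $a$.

The test sees $(G,N_1)$ only through $H+N_1/2$ and $J$. All the remaining variables are independent of $(G,J,\mathbf F,N_1)$. Hence $N_1$ may be replaced by $\hat N$ in both formulas. The Cauchy–Schwarz inequality yields
$$|\partial_{a_l}\varphi|\le4\big(E|\hat Ne_l|^2\big)^{1/2},\qquad|\Delta_a\varphi|\le16\sqrt{nK}. \tag{A.4}$$

For the first bound, choose $l$ with $E|\hat Ne_l|^2\le K/m$. Compare $a=e_l/6$ with $a=(1/6+\epsilon)e_l$, where $\epsilon=\min\{1/6,\sqrt{m/K}/8\}$. The values of $\varphi$ differ by at most $1/2$, and those of $\theta$ by at least $\epsilon/6$. Apply (A.2).

For the second bound, compare $a=0$ with the uniform law on the sphere of radius $\rho$. The mean of $\varphi$ over the sphere of radius $r$ has derivative equal to $r/m$ times the mean of $\Delta_a\varphi$ over the ball. By (A.4), the two prior means differ by at most $8\rho^2\sqrt{nK}/m$. Take $\rho^2=\min\{1/9,m/(16\sqrt{nK})\}$. The values of $\theta$ differ by at least $\rho^2/2$, and (A.2) applies again. $\square$

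The next lemma produces the logarithm. Its idea is that an archive which helps at the fine scale $\delta$ must also help at every coarser scale, and each scale uses separate information.

**Lemma A.4.** *If C1 holds, $n\le d/2$ and $m=\lfloor d/8\rfloor$, then*
$$K/n\lesssim1+\frac M{d\log\kappa}.$$

*Proof.* Take $(\mathcal E,u)$ as in Lemma A.2, with $\mathcal E$ uniformly distributed. Let $T=(\mathcal E,u,\Pi G)$, let $N$ be an independent standard normal vector in $\mathbb R^m$, and put
$$D(\sigma)=E\big|E[N\mid G^Tu+\sigma N,\ T,\ J]\big|^2 .$$

*Step 1: comparison of scales.* We show that
$$K/n\le D(\sigma)+me^{-d/96}\qquad\text{for every }\sigma\ge\delta. \tag{A.5}$$
By symmetry, $K/n$ is the mean squared norm of the last row of $\hat N$. Identify $N$ with the last row of $N_1$.

Write the component of $F_n$ orthogonal to $F_1,\dots,F_{n-1}$ as $rw$, with $r>0$ and $|w|=1$. Set $\sigma_0=\delta\sqrt p/(2r)$. The variable $r^2$ is chi-square with $p-n+1\ge3d/8$ degrees of freedom, so (F2) gives $\Pr(\sigma_0>\delta)\le e^{-d/96}$. This event depends on $\mathbf F$ only, and it contributes at most $me^{-d/96}$.

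On its complement, choose an angle $\omega$ with $\sin\omega=\sigma_0/\sigma$. Draw a uniform unit vector $w'$ orthogonal to $F_1,\dots,F_n$, and put
$$u'=w\cos\omega-w'\sin\omega,\qquad u=w\sin\omega+w'\cos\omega,\qquad\mathcal E=\operatorname{span}(F_1,\dots,F_{n-1},u').$$
Given $r$ and $F_1,\dots,F_{n-1}$, the pair $(w,w')$ is a uniform orthonormal pair in the orthogonal complement, and so is $(u',u)$. Thus, given $r$, the pair $(\mathcal E,u)$ has the law used to define $D$.

Now reveal $w'$, $\Pi G$ and the first $n-1$ rows of $N_1$. This can only increase the mean squared norm of the conditional expectation of $N$. The first $n-1$ rows of $H+N_1/2$ become known. Since $w=u'\cos\omega+u\sin\omega$, the last row is a known vector plus
$$\frac{r\sin\omega}{\delta\sqrt p}\,G^Tu+\frac N2=\frac1{2\sigma}(G^Tu+\sigma N).$$
Given $(\mathcal E,u)$, the variables $\mathbf F$, $w'$ and the other rows of $N_1$ are independent of $(G,J,N)$. They may therefore be dropped from the conditioning, which proves (A.5).

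*Step 2: summation over scales.* Let $\mathcal H(\sigma)$ be the conditional differential entropy of $G^Tu+\sigma N$ given $(T,J)$. Given $T$ alone, this vector is $N(0,(1+\sigma^2)I)$. Lemma A.2 and data processing therefore give
$$0\le\frac m2\log\{2\pi e(1+\sigma^2)\}-\mathcal H(\sigma)\le\frac M{p-n}.$$
By (F4),
$$\int_\delta^{\sqrt\delta}D(\sigma)\frac{d\sigma}\sigma=\mathcal H(\sqrt\delta)-\mathcal H(\delta)\le\frac{m\delta}2+\frac M{p-n}.$$
Under C1, $m\delta\le2M/d$ and $\log(1/\delta)\ge\frac14\log\kappa$. Also $p-n\gtrsim d$. Averaging (A.5) over $[\delta,\sqrt\delta]$ with respect to $d\sigma/\sigma$ proves the lemma. $\square$

*Proof of Theorem 3.1(3).* For $n\le d/2$ we have $k(\mu)\asymp\min(\mu/d,d)$. Hence $\Phi(M/\log_2\kappa)$ has the order stated in (3.1). Lemma A.4 and the bound $K\le nm$ give
$$K\lesssim n\min\{d,\ 1+M/(d\log\kappa)\}.$$
Insert this in the bound $\min\{1,m^2/(nK)\}$ of Lemma A.3. If $M\ge d\log\kappa$, the result is the right side of (3.1) up to a constant. Otherwise both are of order one, because $d/n\ge2$. $\square$

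*Proof of Theorem 3.1(2).* By part (3), we may assume $n>d/2$. Put $k=k(M)$ and $h=k+d-n$, so that $0<h\le2d$. Take $m=\min(\lceil h/2\rceil,\lfloor d/8\rfloor)$, which satisfies $m\gtrsim h$. By Lemma A.3, it suffices to show that $K/m\lesssim k+1$.

If $M\ge d^2$, then $k\ge\max(d/2,n-d)$, so $K/m\le n\le3k$.

Suppose that $M<d^2$, so that $M=kh$. Given $(H+N_1/2,\mathbf F)$, the matrix $N_1$ is normal with covariance at most $I$. Its conditional mean has mean squared norm
$$K_0=m\,E\operatorname{tr}\Big(I+\frac{4\mathbf F\mathbf F^T}{p\delta^2}\Big)^{-1}.$$
Lemma A.1 gives $K\le K_0+2M$.

Let $n_0=\min(n,p-m-1)$. Apply eigenvalue interlacing to the leading $n_0\times n_0$ block of $\mathbf F\mathbf F^T$, and then (F2). This gives
$$K_0\le m(n-n_0)+\frac{mp\delta^2}4\cdot\frac{n_0}{p-n_0-1}\le m(n-n_0)+\frac{d^2\delta^2}4 .$$
Here $n-n_0=(n-d+2m+2)_+\le k+4$. By C1, $d^2\delta^2/4=64d^2/\kappa\le M$. Hence
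$$K/m\le k+4+3kh/m\lesssim k+1 .$$

Finally, if $n\ge2d$, then $n/2\le k(\mu)\le n$ for every $\mu$. This gives $R(M)\asymp1/n$. $\square$

*Proof of Corollary 3.2.* The function $R$ is nonincreasing. If $\kappa\ge d^2$, then C1 holds for $M\ge d$, and (3.1) applies. For $M<d$ we have $R(M)\ge R(d)\gtrsim1$, while $n^2M/d^3\le1/4$. This proves (1).

If $\kappa\ge d^4$, then C1 holds for $M=1$. Therefore $\Phi(1)\lesssim R(1)\le R(0)\lesssim\Phi(0)$. Part (2) follows from $k(0)=(n-d)_+$ and $k(1)\le1+(n-d)_+$. $\square$

### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* We use Design II. Put $S=G^TG/m$ and $\mathbf V=\mathbf FG/\sqrt m+\mathbf W$, with rows $V_i$. The current sample is equivalent to $(\mathbf X_0,\mathbf V,\mathbf Z_0,\mathbf Y_0)$.

*Step 1: the priors.* Let $(\alpha,\beta)$ be uniform on the unit sphere of $\mathbb R^m\times\mathbb R^m$. For $\rho\le1/3$ and $\tau\in[0,1]$, set
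$$a=\rho\sqrt{1-\tau}\,\alpha,\qquad b=\rho\sqrt\tau\,\beta .$$
At $\tau=0$ we have $q=\rho^2\alpha^T(I+S)^{-1}\alpha$. At $\tau=1$ we have $q=\rho^2\beta^TG(I+S)^{-1}G^T\beta/m$.

Both matrices have norm at most one, so the two quadratic forms have conditional variance $O(1/m)$. By (F5), $q/\rho^2$ tends in probability to $(\sqrt5-1)/4>0.3$ in the first case and to $(3-\sqrt5)/4<0.2$ in the second. By (A.1), the two priors satisfy the separation required for (A.2), with $\Delta=\rho^2/20$.

The divergence theorem, used as in Ásgeirsson's mean value theorem, gives
$$\frac d{d\tau}E\varphi(a,b)=\frac{\rho^2}{4m}\,E_{\rm ball}\big[(\Delta_b-\Delta_a)\varphi(a,b)\big], \tag{A.6}$$
where $(\alpha,\beta)$ is uniform in the unit ball on the right side. It remains to bound the integrand at a fixed $(a,b)$ with $b\ne0$.

*Step 2: reduction to one row.* Write $D_{ij}=\nabla_{V_i}^T(S-I)\nabla_{V_j}$ and $\eta=(\eta_1+\eta_2)/\sqrt2$, with coordinates $\eta^{(i)}$. By (F3) and integration by parts in $\eta$,
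$$(\Delta_b-\Delta_a)\varphi=\sum_{i,j}E[\partial_{Z_{0i}}\partial_{Z_{0j}}D_{ij}\psi]=2\sum_{i,j}E\big[(\eta^{(i)}\eta^{(j)}-1_{\{i=j\}})D_{ij}\psi\big].$$
Given $\eta$, the test is a function of $J$ and the matrix $(\mathbf X_0,\mathbf V,\mathbf Z^\circ,\mathbf Y_0)$. Let $B_*$ be the supremum of $|ED_{nn}\psi|$ over all tests of this form.

Given $(G,J)$, the matrix has independent, identically distributed, centered normal rows. Its law is therefore invariant under left multiplication by orthogonal matrices. Rotating $\eta/|\eta|$, or a coordinate vector, to the last coordinate gives
$$|(\Delta_b-\Delta_a)\varphi|\le2(E|\eta|^2+n)B_*=4nB_* . \tag{A.7}$$

*Step 3: the bound for one row.* We show that
$$B_*^2\lesssim\min(d,\ n+M/d). \tag{A.8}$$
All derivatives below are in $V_n$. Let $\nu_1,\nu_2$ be the last rows of $N_1,N_2$, and put $\nu=(\nu_1+\nu_2)/\sqrt2$. Let $C$ be a symmetric matrix determined by $G$ and $\mathbf F$. Integration by parts in $\nu$ gives
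$$|E\operatorname{tr}(C\nabla^2\psi)|\le2E|\nu^TC\nu-\operatorname{tr}C|\le3E\|C\|_F . \tag{A.9}$$
Taking $C=S-I$ shows that $B_*\lesssim\sqrt d$.

For the other bound, let $\Pi$ project on $\mathcal E=\operatorname{span}(b,F_1,\dots,F_{n-1})$, and put
$$f=(I-\Pi)F_n,\qquad g=G^Tf/\sqrt m,\qquad s=|f|^2/m .$$
Let $T$ consist of $\Pi G$, all latent variables of the first $n-1$ rows, and the variables $(X_0,Y_0,\Pi F,W^\circ,Z^\circ)$ of row $n$. Since $b\in\mathcal E$, the vector $f$ is $N(0,I-\Pi)$ given $(T,G,J)$. Moreover, $V_n$ is a function of $T$ plus $g+(\nu_1+\nu_2)/2$.

Integration by parts in $f$ gives
$$m^{-1}E\operatorname{tr}\{G^T(I-\Pi)G\,\nabla^2\psi\}=E[g^T\nabla\psi].$$
Consequently,
$$ED_{nn}\psi=E\operatorname{tr}\big[\{G^T\Pi G/m+(s-1)I\}\nabla^2\psi\big]+E\big[g^T\nabla\psi-s\operatorname{tr}\nabla^2\psi\big]. \tag{A.10}$$
The projection $\Pi$ has rank $n$, and $ms\sim\chi^2_{m-n}$. By (A.9) and (F1), the first term of (A.10) is at most a constant times
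$$\sqrt n\,E\|G\|^2/m+\sqrt m\,E|s-1|\lesssim\sqrt n .$$

Integration by parts in $\nu_1$ and $\nu_2$ turns the second term of (A.10) into
$$2E[\psi\,\nu_2^T(g-2s\nu_1)].$$
Put $y=g+\nu_1/2$ and $\xi=(g-2s\nu_1)/\sqrt{s+4s^2}$. Given $(T,f)$, the vector $g$ is $N(0,sI)$. Hence $\xi$ and $y$ are conditionally jointly normal and uncorrelated, and $\xi$ is standard normal given $(y,T,f)$.

The test depends only on $(y,T,J,\nu_2)$, so $\xi$ may be replaced by $E[\xi\mid y,T,f,J]$. By the Cauchy–Schwarz inequality and Lemma A.1, the square of the second term is at most
$$8\,E[s+4s^2]\ \mathcal I(J;\xi\mid y,T,f).$$
Given $f$, the pair $(\xi,y)$ is equivalent to $(g,\nu_1)$, and $\nu_1$ is independent noise. Lemma A.2, with $u=f/|f|$, therefore gives
$$\mathcal I(J;\xi\mid y,T,f)\le\mathcal I(J;g\mid T,f)=\mathcal I(J;G^Tu\mid\mathcal E,u,\Pi G)\le\frac M{m-n}\lesssim\frac Md .$$
The equality holds because the latent variables are independent of $(G,J)$. Since $E[s+4s^2]\lesssim1$, this proves (A.8).

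*Step 4: conclusion.* By (A.6)–(A.8), the prior means of $\varphi$ at $\tau=0$ and $\tau=1$ differ by at most a constant times
$$\rho^2\,\frac nd\,\min(d,\ n+M/d)^{1/2}.$$
Take $\rho^2$ to be a sufficiently small absolute constant times $\min\{1,\ (d/n)\min(d,n+M/d)^{-1/2}\}$. Then (A.2), with $\Delta=\rho^2/20$, gives the theorem. $\square$

*Proof of Corollary 4.2.* For $M\ge nd$, Theorem 4.1 matches Theorem 3.1(1), which proves the first claim. Theorem 3.1(1) also shows that the stated condition is sufficient for consistency.

Conversely, suppose that $n=O(d^{2/3})$ and that $n^2\min(M,d^2)=O(d^3)$ along a subsequence. Then
$$n^2\min(M+nd,d^2)\le n^2\min(M,d^2)+n^3d=O(d^3).$$
By Theorem 4.1, $R(M)$ is bounded away from zero along that subsequence. $\square$
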